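\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\Abs}{\operatorname{Abs}}
\newcommand{\sd}{\leq_{\mathrm{sd}}}
\newcommand{\abs}{\trianglelefteq}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}

\title{Uniform proof complexity of Taylor CSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaysin proved that, for each fixed finite template with a Mal'tsev polymorphism, the unsatisfiable instances of its constraint satisfaction problem (CSP) have polynomial-size extended Frege refutations. The degree of the polynomial depends on the template.

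We extend the bound to all Taylor templates and remove this dependence. There is a single polynomial $p$ with the following property. If a finite structure $\cA$ has a Taylor polymorphism and a finite structure $\cX$ has no homomorphism to $\cA$, then the tautology expressing the latter fact has an extended Frege proof of size at most $p(N)$. Here $N$ is the combined size of $\cX$ and $\cA$, with all relations listed explicitly. Consequently, under the promise that the template is Taylor, the CSP with the template as part of the input is in $\mathrm{NP}\cap\mathrm{coNP}$.

The general theorem asserts the existence of the proofs. For Mal'tsev templates given together with a Mal'tsev polymorphism, we also construct them in time polynomial in $N$.
\end{abstract}

\section{Introduction}

The constraint satisfaction problem $\operatorname{CSP}(\cA)$ of a finite relational structure $\cA$, called the template, is to decide whether a given structure $\cX$ maps homomorphically to $\cA$. Its complexity is governed by the polymorphisms of $\cA$. By the dichotomy theorem of Bulatov \cite{Bul} and Zhuk \cite{Z20}, the problem is in P if $\cA$ has a Taylor polymorphism, and is NP-complete otherwise. Mal'tsev operations form one of the best understood classes of Taylor operations. The corresponding problems are solved by the algorithm of Bulatov and Dalmau \cite{BD}.

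A homomorphism certifies a positive answer. A negative answer says that a propositional formula $\neg\Hom(\cX,\cA)$ is a tautology, so it is natural to certify it by a propositional proof. Atserias and Ochremiak \cite{AO} showed that the algebraic reductions between templates respect the size of such proofs. Gaysin formalized the soundness of Zhuk's algorithm, first in the theory $V^1$ with additional algebraic axioms \cite{G1}, and then in the stronger theory $W^1_1$ \cite{G2}. In \cite{G3} she formalized the Bulatov--Dalmau algorithm in $V^1$ itself. This gives polynomial-size extended Frege (EF) proofs for every fixed Mal'tsev template, and the method extends to generalized majority-minority templates. The degree of the bounds used there grows exponentially with the cube of the domain size. Templates with few subpowers and the full tractable class were left open.

The dependence on the template is a known difficulty for algorithms as well. Let $N$ be the combined size of $\cX$ and $\cA$, and let $d$ be the number of elements of $\cA$. Zhuk \cite{Z26} recently showed that singleton tests, arc consistency and level $\lfloor d/2\rfloor$ of the affine relaxations solve all Taylor CSPs, which gives running time $N^{O(d)}$. Building on this work, Bodirsky \cite{Bod} obtained the time bound $d^{O(d)}N^{O(1)}$. Both algorithms are sound for elementary reasons, but following their computations yields only proof size bounds exponential in $d$. Whether time $N^{O(1)}$ suffices was asked in \cite{Z20} and is listed as open in \cite{Bod}.

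Our main result is that EF proofs of size $N^{O(1)}$, with an absolute constant in the exponent, exist for all unsatisfiable instances of all Taylor templates (Theorem~\ref{main}). The domain, the vocabulary and the arities are unrestricted, provided that relations are given as lists of tuples. In particular, the uniform CSP for Taylor templates lies in $\mathrm{NP}\cap\mathrm{coNP}$ as a promise problem. No further template can be added to the theorem unless $\mathrm{NP}=\mathrm{coNP}$.

We do not give a polynomial-time algorithm that finds these proofs in general. For Mal'tsev templates we do: given the table of a Mal'tsev polymorphism, the proof can be found in time $N^{O(1)}$ (Theorem~\ref{malbound}). This already contains the Mal'tsev upper bound of \cite{G3}.

The paper is organized as follows. Section~\ref{prelim} collects the background and explains the idea of the proof. Section~\ref{deriv} introduces a small calculus for unsatisfiability, proves its soundness in $V^1$, and treats Mal'tsev templates. Section~\ref{algebra} develops the algebraic tools, and Section~\ref{structure} applies them to instances. Section~\ref{taylor} constructs the derivations for Taylor templates and concludes with the upper bound.

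\section{Preliminaries}\label{prelim}

\subsection{Basic universal algebra notions and results}

A \emph{Taylor template} is a finite relational structure with a Taylor polymorphism. Equivalently, it has a polymorphism satisfying the Siggers identity $s(x,y,z,x)=s(y,x,y,z)$. Idempotence is not required. An operation $c$ is \emph{cyclic} if $c(x_1,\dots,x_k)=c(x_2,\dots,x_k,x_1)$.

The idempotent polymorphisms of the core of a Taylor template form a Taylor algebra. This algebra has a minimal Taylor reduct \cite[Section~5]{BBBKZ}. The reduct has a cyclic term $c$ of some odd prime arity $k$ \cite{BK}, and by minimality $c$ generates its clone. In this subsection and in Sections \ref{algebra}--\ref{taylor} we fix such a minimal Taylor algebra with the single basic operation $c$. The word \emph{algebra} then means a finite member of the variety it generates. All these algebras are idempotent and minimal Taylor \cite[Section~5]{BBBKZ}. We identify an algebra with its universe. Subalgebras are nonempty, and congruence classes are subalgebras. None of our size bounds will depend on $c$ or $k$.

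We write $R\sd A\times B$ for a subalgebra projecting onto both factors, and $R(a)$ for the set of neighbours of $a$. A binary relation is \emph{linked} if the bipartite graph formed by its pairs is connected. The connected components of $R\sd A\times B$ induce the \emph{link congruences} on $A$ and on $B$.

We call $B\leq A$ \emph{central} if $(B\times A)\cup(A\times B)\leq A^2$. In minimal Taylor algebras this is equivalent to being ternary absorbing, and to being a center \cite[Theorem~5.10]{BBBKZ}. Centrality passes to surjective images and to nonempty preimages under homomorphisms, including intersections with subalgebras. We use the absorption theorem of Barto and Kozik \cite{BK} in the following refined form.

\begin{thm}[{\cite{Z21}, \cite[Section~4]{BBBKZ}}]\label{absthm}
Let $R\sd A\times B$, where $B$ has no proper central subalgebra.
\begin{enumerate}
\item The set $\{a:R(a)=B\}$ is empty or central in $A$.
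\item If $R$ is linked and $A$ has no proper central subalgebra, then $R=A\times B$.
\end{enumerate}
\end{thm}

The least and greatest congruences are denoted by $0$ and $1$, and $\prec$ is the covering relation. For congruences $\alpha\leq\beta$, the \emph{centralizer} $(\alpha:\beta)$ is the congruence of all pairs $(a,b)$ such that
\[
\tau(a,\bar u)\mathrel\alpha\tau(a,\bar v)\iff\tau(b,\bar u)\mathrel\alpha\tau(b,\bar v)
\]
for all terms $\tau$ and all tuples $\bar u,\bar v$ that are coordinatewise $\beta$-related. It contains every congruence $\lambda$ with $\lambda\wedge\beta\leq\alpha$. The pair $\alpha\leq\beta$ is \emph{abelian} if $\beta\leq(\alpha:\beta)$. A congruence $\mu$ is abelian if $0\leq\mu$ is.

\begin{thm}[{\cite[Chapter~7]{HM}, \cite{KS}}]\label{tct}
\leavevmode
\begin{enumerate}
\item There is a ternary term $m$ with the following property. On each class of an abelian congruence $\mu$ we have $m(x,y,z)=x-y+z$ for some abelian group structure, and $c$ commutes with $m$ on every product of $\mu$-classes.
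\item If $\delta\wedge\kappa\leq\delta$ is abelian and $\kappa\prec\kappa\vee\delta$, then $\kappa\prec\kappa\vee\delta$ is abelian.
\end{enumerate}
\end{thm}

An algebra is \emph{affine} if $m$ is $x-y+z$ for some abelian group structure on it and commutes with $c$. Affine algebras are closed under finite products, images and subalgebras, and their subalgebras are cosets. In an affine algebra $c=L(x_1+\dots+x_k)$ for an endomorphism $L$ with $kL=1$. Hence all \emph{translations} $u\mapsto c(u,b_2,\dots,b_k)$ of an affine algebra are bijective.

A meet-irreducible congruence $\alpha\neq1$ has a unique cover $\alpha^*$. Given $\varepsilon\prec\varepsilon'$, a congruence $\alpha$ is \emph{associated} with this pair if it is maximal subject to $\alpha\geq\varepsilon$ and $\alpha\not\geq\varepsilon'$. Then $\alpha$ is meet-irreducible, $\alpha^*=\alpha\vee\varepsilon'$ and $\alpha\wedge\varepsilon'=\varepsilon$. By Theorem~\ref{tct}(b), the pair $\alpha\prec\alpha^*$ is abelian if and only if $\varepsilon\prec\varepsilon'$ is.

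\subsection{Constraint satisfaction problems}

Structures are finite and nonempty, and their relations have positive arity and are given as lists of tuples. The formula $\Hom(\cX,\cA)$ has atoms $p_{xa}$ for $x\in X$ and $a\in A$. It says that for each $x$ exactly one $p_{xa}$ is true, and that
\[
\bigvee_{\bar a\in R^{\cA}}\ \bigwedge_i p_{x_ia_i}
\]
holds for every relation symbol $R$ and every $\bar x\in R^{\cX}$. The usual clausal encoding \cite{AO} implies this formula by a Frege proof polynomial in the lengths of the two formulas. So our bounds transfer to it, up to a polynomial in its length.

\begin{df}[Instance]
An \emph{instance} $I$ consists of a finite set $V$ of variables, finite domains $D_v$, and relations $R_{vw}=R_{wv}^{-1}\subseteq D_v\times D_w$, where $R_{vv}$ is equality. A \emph{solution} is a tuple $h\in\prod_vD_v$ with $(h_v,h_w)\in R_{vw}$ for all $v,w$. The instance is \emph{consistent} if its domains are nonempty and $R_{vw}\subseteq R_{vx}\circ R_{xw}$ for all $v,w,x$. It is \emph{invariant} if its domains are algebras and $c$ preserves its relations.
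\end{df}

The relations of a consistent instance are subdirect. We write $I[x\in B]$ and $I[x=a]$ for the result of restricting one domain, together with the relations on it.

The \emph{encoding} of $(\cX,\cA)$ is the following instance. It has a variable for each pair $(R,\bar x)$ with $\bar x\in R^{\cX}$. The values of this variable are the assignments to the elements of $\bar x$ that send $\bar x$ into $R^{\cA}$. Two values are related if they agree on common elements. The encoding has at most $N$ variables and domains of size at most $N$, and it has a solution exactly when $\cX\to\cA$. Polymorphisms of $\cA$ act on it coordinatewise.

\subsection{Theory $V^1$, extended Frege and the translation theorem}

We use the two-sorted theory $V^1$ as presented in \cite{CN}, with the notation of \cite{G3}. A $\Sigma^{1,b}_0$-formula has only bounded number quantifiers, and a $\Pi^{1,b}_1$-formula has in addition a prefix of bounded universal string quantifiers. The theory proves comprehension for the former and induction for the latter. Its connection with EF is the following.

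\begin{thm}[$V^1$ Translation \cite{CN}]\label{transl}
If $V^1$ proves the universal closure of a $\Sigma^{1,b}_0$-formula, then EF proofs of the propositional translations of this formula can be constructed in polynomial time.
\end{thm}

\subsection{The idea of the proof}

We do not formalize an algorithm. We formalize only a calculus with case splitting and maps between instances, and use algebra outside the theory to show that short derivations exist.

Given an unsatisfiable invariant instance, we first enforce consistency. A group of variables may then share a quotient, whose elements split that part of the instance into components. An unsatisfiable component is refuted recursively and deleted. Since its values disappear from the instance, the whole recursion has polynomial size.

The main case is that all components are satisfiable. We then tighten the trivial relaxation of the instance through a chain of congruences. We show that solutions can disappear altogether only at an abelian step with full centralizer. At such a step a unary polynomial sends every hypothetical solution into an unsatisfiable Mal'tsev instance whose domains are subsets of the original ones. For this to work, certain values must first be excluded. There are polynomially many such exclusions, and each is proved by the same construction at an earlier step.

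Several ingredients have known sources. Chains of reductions and their intersection properties are modelled on Zhuk's strong subalgebras \cite{Z21,Z24} and Brady's stable subalgebras \cite{Bra}. Components and relaxations modulo congruences come from Bulatov's strands and block-minimality \cite{Bul} and from Zhuk's irreducibility \cite{Z20}. Those conditions ask for solutions through all values, whereas we ask for one solution per component. This weakening is what keeps the recursion polynomial. Retractions onto minimal sets belong to tame congruence theory \cite{HM}, and polynomial retractions of instances, an idea of Mar\'oti, are used in \cite{Bul}. A reduction to a Mal'tsev base case also underlies \cite{Z26}.

\section{Soundness of derivations in theory $V^1$}\label{deriv}

\subsection{Formalization of derivations}

Let $I,I'$ be instances with $V'\subseteq V$. A \emph{map} $I\to I'$ is a family of functions $f_v\colon D_v\to D'_v$, $v\in V'$, that sends $R_{vw}$ into $R'_{vw}$ for all $v,w\in V'$. A map $I\to I$ is an \emph{endomorphism}.

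\begin{df}[Derivation]
A \emph{derivation} of an instance is a sequence of instances ending with it, in which every member $J$ has one of the following justifications:
\begin{itemize}
\item[(D1)] a domain or a relation of $J$ is empty;
\item[(D2)] a map from $J$ to an earlier member is given;
\item[(D3)] a domain $D_x$ of $J$ is covered by sets $B_i$ such that all $J[x\in B_i]$ are earlier members.
\end{itemize}
Its \emph{size} is its bit length, including the justifications.
\end{df}

Rule (D2) is an analogue of the symmetry and homomorphism rules for resolution \cite{Sze}. Such rules were applied to linear equations in \cite{SS}.

Two derived rules cost polynomially many lines. The first is \emph{pruning}. Suppose that we have derived the restriction of $I$ to domains $P_v\subseteq D_v$, and also $I[v=a]$ for all $v$ and all $a\in D_v\setminus P_v$. Then we derive $I$ by restoring one domain at a time, using inclusion maps and (D3). The second rule derives $I$ from the instance obtained by deleting a pair $(a,b)\in R_{vw}\setminus(R_{vx}\circ R_{xw})$, or the value $a$ if $v=w$. To do so, split on the values of $v,w,x$. Every case has an empty relation or is included in the smaller instance.

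\begin{thm}[Soundness]\label{sound}
$V^1$ proves that no member of a derivation has a solution. A derivation of the encoding of $(\cX,\cA)$ can be converted into an EF proof of $\neg\Hom(\cX,\cA)$ in time polynomial in $N$ and the size of the derivation.
\end{thm}

\begin{proof}
Code a derivation by a string $P$ containing bit arrays $Var(i,v)$, $Dom(i,v,a)$, $Rel(i,v,w,a,b)$ and $Map(i,v,a,b)$. Further arrays name the rule, the premises and the split variable of line $i$. Correctness of the derivation is a $\Sigma^{1,b}_0$-formula $Der(P)$. So is the formula $Sol(P,i,H)$ saying that $H$ is the graph of a solution of line $i$.

Assume $Der(P)$, and let the term $t$ bound the lengths of such graphs. Apply induction on $i$ to the $\Pi^{1,b}_1$-formula
\[
\forall H\leq t\ \forall j<i\ \neg Sol(P,j,H).
\]
A line justified by (D1) has no solution. A solution of a line justified by (D3) solves one of its premises. For (D2), comprehension gives the composition of the solution with the map, and this solves the premise. Hence $V^1$ proves $Der(P)\to\neg Sol(P,i,H)$.

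Apply Theorem~\ref{transl}, substitute the bits of the given derivation for $P$, and evaluate $Der(P)$. For the bit of $H$ saying that the variable $(R,\bar x)$ takes the value $\bar a$, substitute $\bigwedge_ip_{x_ia_i}$, and fix the unused bits. Each conjunct of the resulting translation of $Sol$ concerns at most two tuples of $\cX$. It follows from $\Hom(\cX,\cA)$ by a case distinction over at most $N^2$ pairs of tuples of $\cA$.
\end{proof}

\subsection{Mal'tsev Upper Bound}

An instance is \emph{Mal'tsev} if there are operations $\mathsf m_v$ on its domains that jointly preserve its relations and satisfy $\mathsf m_v(a,b,b)=\mathsf m_v(b,b,a)=a$. The next proof uses the idea behind the compact representations of \cite{BD}.

\begin{lem}\label{maltsev}
An unsatisfiable Mal'tsev instance with $n$ variables and domains of size at most $d$ has a derivation of size polynomial in $n$ and $d$. Given the operations, it can be found in polynomial time.
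\end{lem}

\begin{proof}
Consider any Mal'tsev instance $J$ with an order on its variables. A \emph{prefix} is an assignment to an initial segment of the order. It is \emph{dead} if no solution extends it. If $J$ is unsatisfiable, call the empty prefix \emph{basic}. Otherwise choose, for each position $i$ and each value $a$ taken there by a solution, one such solution $t^{i,a}$. Call the dead prefixes of the form $(t^{i,a}_1,\dots,t^{i,a}_{i-1},b)$ basic. There are at most $nd^2$ of them.

We claim that for every dead prefix $p$, the restricted instance $J[p]$ maps to $J[p']$ for a basic $p'$. We may assume that $J$ is satisfiable and, after shortening $p$, that $p=(t_1,\dots,t_{i-1},b)$ for a solution $t$. Put $t'=t^{i,t_i}$. The endomorphism $u\mapsto\mathsf m(u,t,t')$ sends $p$ to $p'=(t'_1,\dots,t'_{i-1},b)$. The endomorphism $u\mapsto\mathsf m(u,t',t)$ sends $p'$ back to $p$, so $p'$ is dead. This proves the claim.

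Call an ordered instance \emph{processed} when its restrictions to all basic prefixes have been derived. Its restriction to any dead prefix then costs one more line. We may assume that the domains are nonempty, so the instance with these domains and full relations has no dead prefix. We use two operations on processed instances.

First, we can exchange positions $i$ and $i+1$. A dead prefix in the new order is a dead prefix in the old order unless it has length $i$. In that case we split on the next variable.

Second, we can impose the given relation on the first two variables. A new dead prefix of length at least two either violates this relation or was already dead. A shorter one is handled by splitting.

After $O(n^3)$ operations all relations are imposed, and the empty prefix is dead. To construct the derivation we only need to solve Mal'tsev instances with some values fixed. For binary constraints and operations given by tables, the algorithm of \cite{BD} does this in time polynomial in $n$ and $d$.
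\end{proof}

Applying Lemma~\ref{maltsev} to the encoding, and then Theorem~\ref{sound}, gives the following.

\begin{thm}[Uniform Mal'tsev Upper Bound]\label{malbound}
There is a polynomial-time algorithm which, given structures $\cX\not\to\cA$ and the table of a Mal'tsev polymorphism of $\cA$, outputs an EF proof of $\neg\Hom(\cX,\cA)$.
\end{thm}

\section{Universal algebra for Taylor templates}\label{algebra}

\subsection{Good elements}

\begin{lem}\label{central}
\leavevmode
\begin{enumerate}
\item There is a ternary term $g$ such that, whenever $B$ is central in $A$, both $c$ and $g$ take values in $B$ if all but one of their arguments lie in $B$.
\item A central subalgebra of a linked relation is linked.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose that the entries of $\bar a\in A^k$ outside $B$ lie in an interval of length at most $(k-1)/2$. There is a cyclic shift $\bar b$ of $\bar a$ with $a_i\in B$ or $b_i\in B$ for each $i$. Hence $c(\bar a)=c(\bar b)\in B$. We obtain $g$ from $c$ by identifying variables in three intervals of lengths $(k-1)/2$, $(k-1)/2$ and $1$.

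(b) Let $r,r'$ be pairs in the central subalgebra. Join them by a sequence of pairs of the relation in which consecutive pairs share a coordinate. Run through this sequence in the open position of $c(r',\dots,r',\,\cdot\,,r,\dots,r)$, for each of the $k$ positions in turn. By (a), this joins $r$ to $r'$ inside the subalgebra.
\end{proof}

\begin{df}[Reductions and good elements]
An algebra is \emph{plain} if it is simple, has more than one element, and has no proper central subalgebra. A \emph{reduction} of $A$ is a proper central subalgebra, or a fibre of a homomorphism from $A$ onto a plain algebra. We write $B\lll A$ if $B$ is reached from $A$ by a possibly empty sequence of reductions, and $B\abs A$ if central reductions suffice. An element $a$ is \emph{good} in $A$ if $\{a\}\lll A$.
\end{df}

Every algebra with more than one element has a reduction, so good elements exist. Both relations $\lll$ and $\abs$ pull back along surjective homomorphisms. The relation $\abs$ also passes to surjective images and to nonempty intersections with subalgebras. Thus any $B\abs A$ maps onto every plain quotient of $A$. Also, each $a\in A$ lies in a least $B\abs A$, which we denote by $\Abs_A(a)$. In an affine algebra $A$, translations are bijective, so $\Abs_A(a)=A$ and every element is good.

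\begin{lem}\label{center}
Let $R\sd A\times Q$ with $Q$ plain. Either $R$ is the graph of a function $A\to Q$, or $A_0=\{a:R(a)=Q\}$ is central in $A$ and contains all good elements of $A$.
\end{lem}

\begin{proof}
Suppose that $R$ is not such a graph. It is then linked, as $Q$ is simple. For $B\abs A$, the relation $R\cap(B\times Q)$ is linked by Lemma~\ref{central} and projects onto $Q$. By Theorem~\ref{absthm}, the set $A_0$ contains every minimal $B\abs A$ and is central. It therefore meets every reduction $C$ of $A$. Now apply induction on $|A|$ to $R\cap(C\times Q)$.
\end{proof}

\begin{lem}\label{inter}
\leavevmode
\begin{enumerate}
\item If $B\lll A$ and $h$ is a homomorphism from $A$ onto a plain $Q$, then $h(B)$ is $Q$ or a point.
\item If $B,B'\lll A$ intersect, then $B\cap B'\lll B$. In particular, an element of $B$ is good in $B$ if and only if it is good in $A$.
\item If $B_1,\dots,B_n\lll A$ have a common point and a central subalgebra $C$ of $A$ meets each of them, then $C$ meets their intersection.
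\end{enumerate}
\end{lem}

\begin{proof}
(a) It suffices to treat one reduction $B$, and the central case is clear. Let $B$ be a fibre of $h'\colon A\to Q'$. By Lemma~\ref{center}, the image of $A$ in $Q'\times Q$ is the graph of a function or the full product.

(b) We prove $B\cap B'\lll B$ and $B\cap B'\lll B'$ by induction on the total length of the two sequences. Let $B''$ precede $B'$ in its sequence. By induction, $B\cap B''\lll B$ and $B\cap B''\lll B''$. By (a), $B\cap B'$ equals $B\cap B''$ or is a reduction of it. The other half is symmetric.

(c) By (b) we may assume $n=2$. Let $(P_i)$ and $(P'_j)$ be the sequences leading from $A$ to $B_1$ and $B_2$. Suppose that $(i,j)$ is minimal with $C\cap P_i\cap P'_j=\emptyset$. Then $i,j\geq1$.

Suppose that $P_i$ is a fibre of a map $h$ from $P_{i-1}$ onto a plain algebra, and put $E=P_{i-1}\cap P'_j$. Then $h(E)$ is plain or a point, and $C\cap E$ is central in $E$. So $h(C\cap E)=h(E)$, and $C\cap E$ meets $P_i$, a contradiction.

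Hence both last reductions are central. Apply $g$ to points of $C\cap P_{i-1}\cap P'_j$, of $C\cap P_i\cap P'_{j-1}$, and of $P_i\cap P'_j$. The result lies in $C\cap P_i\cap P'_j$, again a contradiction.
\end{proof}

An \emph{ideal} of $A$ is a nonempty subset closed under all translations.

\begin{lem}\label{fibre}
\leavevmode
\begin{enumerate}
\item Let $f\colon A\to B$ be a surjective homomorphism. Then $a$ is good in $A$ if and only if $f(a)$ is good in $B$ and $a$ is good in its fibre.
\item An ideal contains all good elements.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For the ``if'' part, pull back a sequence of reductions. For the converse, by Lemma~\ref{inter}(b) it suffices to show that $f(a)$ is good. Let $a$ be good in a reduction $C$. By induction on $|A|$, the element $f(a)$ is good in $f(C)$. If $C$ is central, so is $f(C)$, and we are done.

Otherwise $C$ is a fibre of $h\colon A\to Q$. Apply Lemma~\ref{center} to the image $R$ of $A$ in $B\times Q$. If $R$ is the graph of a function, then $f(C)$ is a reduction of $B$. If not, $B_0=\{b:R(b)=Q\}$ is central in $B$ and lies in $f(C)$. The same lemma for $R\cap(f(C)\times Q)$ gives $f(a)\in B_0$. So $f(a)$ is good in $B_0$ by Lemma~\ref{inter}(b), and hence in $B$.

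(b) An ideal $J$ is central, so it maps onto every plain quotient. It meets every central $B$, since $c(J,B,\dots,B)\subseteq J\cap B$. Thus $J$ meets each reduction in an ideal, and induction applies.
\end{proof}

\begin{lem}\label{sat}
Let $R\sd A'\times A$ be linked, and let $(a',a)\in R$ with $a'$ and $a$ good. Then $\Abs_A(a)\subseteq R(a')$.
\end{lem}

\begin{proof}
Replace $R$ by $R\cap(A'\times\Abs_A(a))$, and the factors by its projections. Lemmas \ref{central} and \ref{inter} show that the hypotheses persist. Now no proper central subalgebra of $A$ contains $a$. It suffices to show that, for every reduction $C\ni a'$ of $A'$, the relation $R\cap(C\times A)$ is linked and projects onto $A$. Indeed, we can then descend to $\{a'\}$.

For central $C$ this follows from Lemma~\ref{central}(b), since $R(C)$ is central and contains $a$.

Let $C$ be a fibre of $h\colon A'\to Q$. As $R$ is linked, $\{(b,h(u)):(u,b)\in R\}$ is not the graph of a function. By Lemma~\ref{center}, the elements of $A$ with a neighbour in every fibre form a central subalgebra containing $a$, which must be $A$. Let $P\leq A^2$ consist of the pairs with a common neighbour, and let $P_0$ consist of the pairs with a common neighbour in every fibre. The relation $P$ is linked. The set $P_0$ contains the diagonal and is central in $P$ by Theorem~\ref{absthm}(a). So $P_0$ is linked, which proves the claim.
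\end{proof}

\begin{lem}[Lifting]\label{lift}
Let $\mu$ be a non-abelian minimal congruence of $D$, and let $B$ be a good element of $D/\mu$. For $i=1,\dots,n$, let $R_i\sd A_i\times D$ and let $a_i$ be good in $A_i$. If the sets $N_i=R_i(a_i)$ meet $B$ and pairwise intersect, then $B\cap\bigcap_iN_i$ contains a good element of $D$.
\end{lem}

\begin{proof}
Put $\zeta=(0:\mu)$, so that $\zeta\wedge\mu=0$. Call $i$ \emph{rigid} if the link congruence of $R_i$ on $D$ does not contain $\mu$. This congruence then lies below $\zeta$, so $N_i$ lies in one $\zeta$-class. Order the indices with the rigid ones first.

Let $T$ consist of the tuples $(b,u_1,\dots,u_n)$ with $(u_i,b)\in R_i$ for all $i$. Define $P_0\lll T$ by $b\in B$, and $P_i\lll T$ by $u_i=a_i$. These sets pairwise intersect. By Lemmas \ref{inter} and \ref{fibre}, it suffices to find a point common to all of them. Suppose that $X=P_0\cap\dots\cap P_{i-1}$ is nonempty and misses $P_i$. Then $i\geq2$. Note that in a point of $X$ we may replace $u_i$ by any neighbour of $b$ without leaving $X$.

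If $i$ is rigid, so is $1$. Then $N_1\cup N_i$ lies in one $\zeta$-class, which meets $B$ in a single element. Thus $N_1\cap B=N_i\cap B$, and $X$ meets $P_i$. So $i$ is not rigid, and $B$ lies in one connected component of $R_i$. Let $A'\leq A_i$ and $D'\leq D$ be the sides of this component.

In a sequence of reductions from $A_i$ to $\{a_i\}$, take consecutive members $E\supset C$ such that $X$ meets the preimage $\widehat E\leq T$ and misses the preimage $\widehat C$. Lemma~\ref{inter}(c), applied in $\widehat E$, shows that $C$ is not central in $E$. So $C$ is a fibre of a map $h$ from $E$ onto a plain $Q$. The set $E_B=E\cap R_i^{-1}(B)$ is the projection of $P_0\cap\widehat E\lll\widehat E$. It contains $a_i$ and a point outside $C$. Hence $h(E_B)=Q$ by Lemma~\ref{inter}(a).

Take a good point of $X\cap\widehat E$, with coordinates $b$ and $u=u_i$. By Lemma~\ref{fibre}, they are good in $D'$ and $A'$. Lemma~\ref{sat} gives $\Abs_{A'}(u)\subseteq R_i^{-1}(b)$. Since $\Abs_{A'}(u)\cap E_B\abs E_B$, this set maps onto $Q$. So $b$ has a neighbour in $C$, and $X$ meets $\widehat C$, a contradiction.
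\end{proof}

\subsection{Subdirectly irreducible algebras}

Let $D$ be subdirectly irreducible with abelian monolith $\mu$, and put $\zeta=(0:\mu)$. Regard $\mu$ as a subalgebra of $D^2$. Its quotient by the congruence generated by the pairs $((a,a),(b,b))$ with $a\mathrel\zeta b$ is the \emph{difference algebra} $Z=Z(D)$. We write $[a,b]$ for the class of $(a,b)$. The homomorphism $[a,b]\mapsto a/\zeta$ has a kernel $\nu$ and fibres $Z_K$, $K\in D/\zeta$. The elements $0_K=[a,a]$, where $a\in K$, are the \emph{zeros}. The construction goes back to Freese \cite{Fre}, and was studied for Taylor algebras by Willard \cite{Wil}. We include proofs of the properties that we need.

\begin{lem}\label{diff}
\leavevmode
\begin{enumerate}
\item $[a,b]$ is a zero if and only if $a=b$. Moreover, $K=K'$ if, for all terms $\tau$ and tuples $\bar z$ in $Z$, the element $\tau(0_K,\bar z)$ is a zero exactly when $\tau(0_{K'},\bar z)$ is.
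\item Each $Z_K$ is affine and is at least as large as any $\mu$-class in $K$. With origins $0_K$, the operation $c$ is additive on every product of fibres.
\item The only subalgebra properly containing the set of zeros is $Z$.
\item $Z$ is subdirectly irreducible with abelian monolith $\nu$, and $(0:\nu)=\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By the definition of $\zeta$, a unary polynomial of the algebra $\mu$ sends either both members of a generating pair into the diagonal, or neither. This gives the first assertion. The second now restates the definition of $\zeta$.

(b) For a $\mu$-class $B\subseteq K$, the image $Z(B)$ of $B^2$ is affine and contains $0_K$. We have
\[
[a+u,b+u]=m([a,b],[a,a],[a+u,a+u])=[a,b].
\]
With (a), this gives $|Z(B)|=|B|$. The map $z\mapsto c(z,0_K,\dots,0_K)$ permutes $Z(B)$. So if $B_1,\dots,B_k$ are classes in $K$ and $c(B_1,\dots,B_k)\subseteq B$, then $Z(B)$ contains every $Z(B_i)$. The sets $Z(B)$ thus form a directed family, and one of them is $Z_K$. Additivity follows from Theorem~\ref{tct}(a).

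(c) Let $Y$ be such a subalgebra. Each $Y\cap Z_K$ is a subgroup, and $[a,b]+[b,b']=[a,b']$. So $\{(a,b)\in\mu:[a,b]\in Y\}$ is a nonzero congruence, and it equals $\mu$.

(d) Additivity gives $\nu\leq(0:\nu)$, and (a) gives equality. Hence every nonzero congruence $\lambda$ has $\lambda\wedge\nu\neq0$. By (b) and (c), every $z\in Z$ is a difference $z_1-z_2$ with $(z_1,z_2)\in\lambda\wedge\nu$. Then $z=m(z_1,z_2,0_K)$ is $\lambda$-related to $0_K$. Thus $\lambda\geq\nu$.
\end{proof}

In the next lemma the monolith may be of either kind, and $f$ need not be surjective.

\begin{lem}\label{feature}
Let $D$ be subdirectly irreducible with monolith $\mu$, and put $\zeta=(0:\mu)$. Let $f\colon S\to D$ be a homomorphism with kernel $\kappa$ such that the induced map $S\to D/\zeta$ is onto. Let $\delta$ be a congruence of $S$ with $\delta\leq f^{-1}(\mu)$ and $\delta\not\leq\kappa$.
\begin{enumerate}
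\item If $s/\delta$ is good in $S/\delta$ and $f(s)$ is good in its $\mu$-class $B$, then $f(s/\delta)\supseteq\Abs_B(f(s))$.
\item $(\delta\wedge\kappa:\delta)=f^{-1}(\zeta)$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose first that $\mu$ is non-abelian. Then $\zeta=0$, the map $f$ is onto, and $\delta\vee\kappa=f^{-1}(\mu)$. The relation $\{(t/\delta,f(t)):f(t)\in B\}$ is therefore linked. Lemmas \ref{fibre} and \ref{sat} give (a). The centralizer in (b) contains $\kappa$. If it were larger, it would contain $f^{-1}(\mu)\geq\delta$. Then $\mu$ would be abelian by Theorem~\ref{tct}(b).

Now let $\mu$ be abelian. The homomorphism $\partial\colon\delta\to Z(D)$ given by $\partial(t,t')=[f(t),f(t')]$ attains all zeros and some other element. By Lemma~\ref{diff}(c) it is onto. So $(t,t')$ lies in the centralizer in (b) exactly when the classes $f(t)/\zeta$ and $f(t')/\zeta$ satisfy the condition in Lemma~\ref{diff}(a). This proves (b).

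For (a), put $K=f(s)/\zeta$ and let $F$ be the fibre of $S/\delta$ over $K$. For each class $X\in F$, the set $H(X)=\partial(X\times X)$ is a subgroup of $Z_K$ of size $|f(X)|$. It is permuted by $z\mapsto c(z,0_K,\dots,0_K)$. Hence $H(c(X_1,\dots,X_k))\supseteq H(X_i)$ for every $i$. The sets $H(X)$ cover $Z_K$, so those $X$ with $H(X)=Z_K$ form an ideal of $F$. By Lemma~\ref{fibre}, this ideal contains $s/\delta$. Thus $|f(s/\delta)|=|Z_K|\geq|B|$, and $f(s/\delta)=B$.
\end{proof}

As a special case of (b), if $\alpha$ is associated with $\varepsilon\prec\varepsilon'$, then $(\alpha:\alpha^*)=(\varepsilon:\varepsilon')$.

\section{Instances with satisfiable components}\label{structure}

\subsection{Components and relaxations}

Let $I$ be a consistent invariant instance. A \emph{feature} is a pair $(x,\zeta)$, where $\zeta$ is a congruence of $D_x$. It is \emph{trivial} if $\zeta=1$. A variable $v$ \emph{sees} the feature if there is a function $\varphi_v\colon D_v\to D_x/\zeta$ with $\varphi_v(b)=a/\zeta$ for all $(a,b)\in R_{xv}$. This function is a surjective homomorphism. If $v$ and $w$ both see the feature, consistency gives $\varphi_v(a)=\varphi_w(b)$ for all $(a,b)\in R_{vw}$.

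Features $(x,\zeta)$ and $(v,\zeta')$ are \emph{equivalent} if $R_{xv}$ induces a bijection between $D_x/\zeta$ and $D_v/\zeta'$. By consistency, equivalent features are seen by the same variables, with the same kernels.

\begin{df}[Components]
Let $(x,\zeta)$ be a nontrivial feature and let $K\in D_x/\zeta$. The \emph{component} of $K$ is the restriction of $I$ to the variables that see the feature, with domains $\varphi_v^{-1}(K)$. A consistent invariant instance is \emph{alive} if all its components have solutions.
\end{df}

Throughout the rest of this section $I$ is alive.

\begin{df}[Relaxations]
A \emph{relaxation} is a family $\theta=(\theta_v)$ of congruences of the domains. The algebra $S_\theta$ consists of all families $s=(s_{vw})_{v,w\in V}$ such that
\[
(s_{vw},s_{wv})\in R_{vw}\quad\text{and}\quad s_{vw}\mathrel{\theta_v}s_{vv}\qquad\text{for all }v,w.
\]
The entries $s_{vw}\in D_v$ are the \emph{copies} of $v$. We call $s$ a \emph{good point} if every $s_{vw}$ is good in $D_v$. For $\eta\geq\theta$, two points $s,t$ \emph{agree modulo} $\eta$ if $s_{vv}\mathrel{\eta_v}t_{vv}$ for all $v$.
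\end{df}

For $W\subseteq V$, the relaxation $\theta|W$ equals $\theta$ on $W$ and $1$ elsewhere. The \emph{strand} of a feature at $\theta$ is the set of variables $v$ that see it and satisfy $\theta_v\leq\ker\varphi_v$. In a point of $S_\theta$, all copies of all variables of the strand have the same image under the maps $\varphi_v$.

\begin{lem}\label{onto}
Let $(x,\zeta)$ and $(v,\zeta')$ be features, not both trivial. Suppose that every variable $u$ with $\theta_u\neq1$ sees both. For each $(p,q)\in R_{xv}$ there is a point of $S_\theta$ with all copies of $x$ in $p/\zeta$ and all copies of $v$ in $q/\zeta'$.
\end{lem}

\begin{proof}
Let $U=\{u:\theta_u\neq1\}$, and let $\varphi_u,\varphi'_u$ be the maps for the two features. If $U\neq\emptyset$, fix $u_0\in U$ and a common neighbour $r\in D_{u_0}$ of $p$ and $q$. Every member of $U$ sees the nontrivial feature $(u_0,\ker\varphi_{u_0}\wedge\ker\varphi'_{u_0})$. Take a solution of the component containing $r$, and use its values for all copies of the variables in $U$.

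For $u\in U$ and $w\notin U$, let $s_{wu}$ be any neighbour of $s_{uw}$. All copies of $x$ and $v$ defined so far lie in the required classes. The remaining pairs $(s_{ww'},s_{w'w})$ can be chosen independently of one another. In them we give the copies of $x$ the value $p$ and the copies of $v$ the value $q$.
\end{proof}

\subsection{Dependencies between pins}

A \emph{pin} $\pi$ for $\theta$ is given by variables $v,w$, a meet-irreducible congruence $\alpha$ of $D_v$, and one of the following homomorphisms $f_\pi$ on $S_\theta$:
\begin{itemize}
\item the \emph{value pin} $(v,w,\alpha)$ has $f_\pi(s)=s_{vw}/\alpha\in D_v/\alpha$;
\item the \emph{difference pin} $(v,w,\alpha)$ has $f_\pi(s)=[s_{vw}/\alpha,s_{vv}/\alpha]\in Z(D_v/\alpha)$. It is defined only if $\alpha\prec\alpha^*$ is abelian and $\theta_v\leq\alpha^*$.
\end{itemize}
In both cases the target algebra is subdirectly irreducible. The pin is \emph{at} $v$. It is \emph{abelian} if $\alpha\prec\alpha^*$ is, and its feature is $(v,\zeta)$ with $\zeta=(\alpha:\alpha^*)$. Composing $f_\pi$ with the quotient by the centralizer of the monolith gives the map $\Phi_\pi(s)=s_{vw}/\zeta$. Two pins are \emph{similar} if their features are equivalent and they are both abelian or both non-abelian.

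A set $\Pi$ of pins is \emph{closed} if the following hold. With a value pin $(v,w,\alpha)$ it contains all value pins $(v,w,\alpha')$ with $\alpha'>\alpha$. With a difference pin $(v,w,\alpha)$ it contains all value pins $(v,v,\alpha')$ with $\alpha'\geq(\alpha:\alpha^*)$. A pin $\pi$ is \emph{available} over a closed $\Pi$ if $\Pi+\pi=\Pi\cup\{\pi\}$ is closed. Any larger closed set can be reached from $\Pi$ by adding available pins one at a time. Put $\gamma_\Pi=\bigwedge_{\rho\in\Pi}\ker f_\rho$.

Fix a good point $s\in S_\theta$. Let $B_\pi$ be the monolith class of $f_\pi(s)$, and put $A_\pi=\Abs_{B_\pi}(f_\pi(s))$. The element $f_\pi(s)$ is good in $B_\pi$, by Lemma~\ref{fibre} for value pins and by affinity for difference pins. If $\pi$ is available over $\Pi$, then
\[
T(\Pi,\pi)=f_\pi(s/\gamma_\Pi)
\]
is a subalgebra of $B_\pi$. We call $\pi$ \emph{fixed} over $\Pi$ if $T(\Pi,\pi)$ is a point, and \emph{free} over $\Pi$ if $T(\Pi,\pi)\supseteq A_\pi$. We call $\pi$ \emph{active} if $|A_\pi|>1$. An active pin cannot be both fixed and free. An inactive pin is always free.

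\begin{lem}[Dependencies]\label{dep}
Let $s\in S_\theta$ be a good point, let $\Pi$ be closed, and let $\pi$ be available over $\Pi$. Let $W$ be the strand of the feature of $\pi$.
\begin{enumerate}
\item The pin $\pi$ is fixed or free over $\Pi$.
\item If all difference pins of $\Pi$ are at variables of $W$, then $\pi$ is free over $\Pi$ in $S_\theta$ if and only if it is free over $\Pi$ in $S_{\theta|W}$.
\item Let $\rho$ be available over $\Pi$. If $\pi$ is active, free over $\Pi$ and fixed over $\Pi+\rho$, then $\pi$ and $\rho$ are similar.
\item The class $s/\gamma_\Pi$ is good in $S_\theta/\gamma_\Pi$. In particular, $s$ is a good element of $S_\theta$.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $\theta$, assuming the lemma for all strictly larger relaxations. Call $\pi$ \emph{global} if $\theta|W=\theta$. For a global pin the map $\Phi_\pi$ is onto, by Lemma~\ref{onto} with two equal features.

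\emph{Parts (a)--(c) for a pin that is not global.} We may assume that $\pi$ is active. Put $\theta'=\theta|W>\theta$. Obtain $\Pi'$ from $\Pi$ by deleting the difference pins at variables outside $W$. The members of $\Pi'+\pi$ are pins for $\theta'$. Let $\Omega$ be the closed set of all value pins $(v,w,\alpha)$ such that $v\notin W$ and
\[
\theta_v\leq\alpha,\qquad\text{or}\qquad\theta_v\leq\alpha^*\text{ and }\alpha\prec\alpha^*\text{ is abelian}.
\]
Each of these satisfies $\theta_v\leq(\alpha:\alpha^*)$. None is similar to $\pi$, since that would put $v$ in $W$. By (a) and (c) for $\theta'$, the pin $\pi$ has the same status, fixed or free, over $\Pi'$ and over $\Pi'\cup\Omega$ in $S_{\theta'}$.

A point of $S_{\theta'}$ that agrees with $s$ on $\Omega$ belongs to $S_\theta$ and agrees with $s$ on the deleted pins. Hence
\[
T_{\theta'}(\Pi'\cup\Omega,\pi)\subseteq T_\theta(\Pi,\pi)\subseteq T_{\theta'}(\Pi',\pi).
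\]
So $\pi$ has the same status over $\Pi$ in $S_\theta$ as over $\Pi'$ in $S_{\theta'}$. This proves (a) and (b). In the situation of (c), apply this to both $\Pi$ and $\Pi+\rho$. It shows that $\rho$ is not deleted and that the hypothesis of (c) holds in $S_{\theta'}$. So $\pi$ and $\rho$ are similar.

\emph{Part (d), and parts (a) and (b) for a global pin.} Here (b) is trivial. We prove the other two by induction on $|\Pi|$. Part (d) is clear for $\Pi=\emptyset$. Suppose that it holds for $\Pi$. If $\pi$ is global, then either $\gamma_\Pi\leq\ker f_\pi$ and $\pi$ is fixed, or $\pi$ is free by Lemma~\ref{feature}(a). Thus (a) holds over $\Pi$ for all available pins.

For any available $\pi$, the fibre of $S_\theta/\gamma_{\Pi+\pi}$ over $s/\gamma_\Pi$ is isomorphic to $T(\Pi,\pi)$. This algebra is a point, or else $A_\pi\abs T(\Pi,\pi)$. The element $f_\pi(s)$ is good in $A_\pi$ by Lemma~\ref{inter}(b), and so it is good in $T(\Pi,\pi)$. Lemma~\ref{fibre} gives (d) for $\Pi+\pi$. Taking all value pins gives the last assertion of (d). We have also shown that
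\begin{equation}\label{globalfixed}
\text{an active global pin $\pi$ is fixed over $\Pi$ if and only if }\gamma_\Pi\leq\ker f_\pi.
\end{equation}

\emph{Part (c) for a global pin.} Put $\delta=\gamma_\Pi$. By \eqref{globalfixed}, $\delta\wedge\ker f_\rho\leq\ker f_\pi$. This gives a surjective homomorphism $T(\Pi,\rho)\to T(\Pi,\pi)$, whose fibre over $f_\pi(s)$ is $T(\Pi+\pi,\rho)$. In particular $\rho$ is not fixed over $\Pi$, so it is free over $\Pi$.

Suppose that $\rho$ were free over $\Pi+\pi$. Then this fibre would contain $A_\rho\abs T(\Pi,\rho)$. Taking images gives $\{f_\pi(s)\}\abs T(\Pi,\pi)$, and hence $\{f_\pi(s)\}\abs A_\pi$. This is impossible, as $\pi$ is active. So $\rho$ is active and fixed over $\Pi+\pi$, and the hypothesis of (c) is symmetric in $\pi$ and $\rho$. If $\rho$ is not global, the first part of the proof applies to it.

Suppose that both pins are global. By \eqref{globalfixed}, $\delta\wedge\ker f_\pi=\delta\wedge\ker f_\rho<\delta$. Lemma~\ref{feature}(b) gives $\ker\Phi_\pi=\ker\Phi_\rho$. Each of the two pins is abelian exactly when $\delta$ lies below this common kernel. Moreover, the image of $(\Phi_\pi,\Phi_\rho)$ is the graph of a bijection. Let $(x,\zeta)$ and $(v,\zeta')$ be the two features. Unless both are trivial, Lemma~\ref{onto} shows that this graph contains $(p/\zeta,q/\zeta')$ for every $(p,q)\in R_{xv}$. In either case the features are equivalent.
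\end{proof}

\subsection{Tightening a relaxation}

A \emph{step} at $y$ is a pair of relaxations $\theta>\theta^+$ that differ only at $y$, where $\theta^+_y\prec\theta_y$. It is abelian if this covering pair is. Its feature is $(y,(\theta^+_y:\theta_y))$.

We will use the following observation:
\begin{equation}\label{goodlift}
\parbox{0.85\textwidth}{if $s\in S_\theta$ and every $s_{vv}/\theta_v$ is good in $D_v/\theta_v$, then some good point of $S_\theta$ agrees with $s$ modulo $\theta$.}
\end{equation}
Indeed, the preimages in $R_{vw}$ of the classes $s_{vv}/\theta_v$ and $s_{ww}/\theta_w$ intersect, and each is reached by reductions. Choose a good element of their intersection, for every unordered pair $\{v,w\}$, including $v=w$.

\begin{lem}\label{step}
Let $\theta>\theta^+$ be a step at $y$, and let $t\in S_\theta$ be a good point.
\begin{enumerate}
\item If the step is non-abelian, some good point of $S_{\theta^+}$ agrees with $t$ modulo $\theta$.
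\end{enumerate}
Suppose that the step is abelian, with feature $(y,\zeta)$ and strand $W$ at $\theta$. Let $\Pi_0$ consist of the value pins $(y,y,\alpha')$ with $\alpha'\geq\zeta$. Call a closed set $\Pi\supseteq\Pi_0$ of value pins \emph{solvable} if some point of $S_{\theta^+}$ agrees with $t$ on $\Pi$.
\begin{enumerate}
\setcounter{enumi}{1}
\item If some point of $S_{\theta^+|W}$ agrees with $t$ on $\Pi$, then $\Pi$ is solvable. In particular, $\Pi_0$ is solvable if $\zeta\neq1$.
\item If $\Pi$ is solvable and $\rho$ is an available value pin, then $\Pi+\rho$ is solvable, unless $\rho$ is abelian with feature equivalent to $(y,\zeta)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Apply Lemma~\ref{lift} to $D_y/\theta^+_y$, the class $t_{yy}/\theta_y$, the relations $R_{vy}$ taken modulo $\theta^+$, and the elements $t_{vv}/\theta_v$ for $v\neq y$. The copy $t_{yv}$ shows that $N_v$ meets the class. A common neighbour in $D_y$ of $t_{vw}$ and $t_{wv}$ shows that $N_v$ meets $N_w$. We obtain a point of $S_{\theta^+}$ to which \eqref{goodlift} applies.

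(b), (c) Let $\alpha$ be associated with $\theta^+_y\prec\theta_y$, and let $z_1,\dots,z_r$ be the difference pins $(y,w,\alpha)$ with $w\neq y$. A point of $S_\theta$ lies in $S_{\theta^+}$ exactly when all these pins take zero values. Put $K=t_{yy}/\zeta$. The values of $(z_1,\dots,z_r)$ on the class $t/\gamma_\Pi$ form a coset $H(\Pi)$ in $Z_K^r$, and $\Pi$ is solvable exactly when $0\in H(\Pi)$. Taking $t$ as the fixed good point, we have
\[
|H(\Pi)|=\prod_{i=1}^r\bigl|T(\Pi+z_1+\dots+z_{i-1},z_i)\bigr|.
\]
By Lemma~\ref{dep}(a), each factor is $1$ or $|Z_K|$. By Lemma~\ref{dep}(b), no factor changes when $S_\theta$ is enlarged to $S_{\theta|W}$, since $y\in W$. So the coset does not change. This proves (b), whose last assertion follows from Lemma~\ref{onto} for $\theta^+|W$. By Lemma~\ref{dep}(c), adding $\rho$ changes no factor unless $\rho$ is similar to some $z_i$. This proves (c).
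\end{proof}

\begin{lem}[Independence of steps]\label{indep}
Let $\theta>\theta^+$ and $\eta>\eta^+$ be steps with $\eta^+\geq\theta$. Let $t\in S_\theta$ be a good point, and let $s\in S_{\theta^+}$ agree with $t$ modulo $\eta$. Then some point of $S_{\theta^+}$ agrees with $t$ modulo $\eta^+$, unless both steps are abelian and their features are equivalent.
\end{lem}

\begin{proof}
By Lemma~\ref{step}(a) we may assume that $\theta>\theta^+$ is abelian, and we use the notation of that lemma. Let $\Pi_\eta$ consist of the value pins $(v,v,\alpha)$ with $\alpha\geq\eta_v$, and put $\Pi=\Pi_0\cup\Pi_\eta$.

We claim that $\Pi$ is solvable. Suppose that $\zeta=1$, or that some pin of $\Pi_\eta$ has a feature equivalent to $(y,\zeta)$. Then $s_{yy}\mathrel\zeta t_{yy}$, so $s$ agrees with $t$ on $\Pi$. Otherwise $\Pi_0$ is solvable by Lemma~\ref{step}(b), and part (c) lets us add the pins of $\Pi_\eta$.

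Let the step $\eta>\eta^+$ be at $x$, and let $\alpha$ be associated with $\eta^+_x\prec\eta_x$. The value pin $\rho=(x,x,\alpha)$ is available over $\Pi$. It has the same feature as this step, and is abelian exactly when the step is. Agreement on $\Pi+\rho$ implies agreement modulo $\eta^+$. So Lemma~\ref{step}(c) finishes the proof.
\end{proof}

\begin{lem}\label{goodpoints}
Let $\eta\geq\theta$ and $s\in S_\theta$, and suppose that every $s_{vv}/\eta_v$ is good in $D_v/\eta_v$. Then some good point of $S_\theta$ agrees with $s$ modulo $\eta$. In particular, every nonempty $S_\theta$ has a good point.
\end{lem}

\begin{proof}
Use induction on the length of a sequence of steps $\eta=\eta^0>\dots>\eta^r=\theta$. The case $r=0$ is \eqref{goodlift}. For $r>0$ it suffices to find $s'\in S_\theta$ that agrees with $s$ modulo $\eta$ and has good classes modulo $\eta^1$.

If the first step is abelian, then $s'=s$ works by Lemma~\ref{fibre}, since all elements of an affine fibre are good. Otherwise, induction gives a good point $t\in S_{\eta^{r-1}}$ that agrees with $s$ modulo $\eta$. Apply Lemma~\ref{step}(a) if $r=1$. If $r>1$, apply Lemma~\ref{indep} to the last and the first step.
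\end{proof}

\section{Derivations for Taylor CSPs}\label{taylor}

\subsection{Reduction to Mal'tsev instances}

Let $I$ be alive and unsatisfiable, with $n$ variables and domains of size at most $d$. Fix a sequence of steps
\[
1=\theta^0>\theta^1>\dots>\theta^M=0,\qquad M\leq nd,
\]
and write $S_j=S_{\theta^j}$. Let $I_j$ have the domains of $I$ and the relations $R^j_{vw}=\theta^j_v\circ R_{vw}\circ\theta^j_w$ for $v\neq w$. Its solutions are the diagonals $(s_{vv})_v$ of the points of $S_j$. Also, $I_j$ is included in $I_l$ for $l\leq j$, and $I_M=I$. \emph{Step $l$} is the step $\theta^{l-1}>\theta^l$, and its strand is the strand of its feature at $\theta^{l-1}$.

\begin{df}[Gap]
A \emph{gap of level $j$} at $x$ is a class $b\in D_x/\varepsilon$, where $\theta^j_x\leq\varepsilon\prec\varepsilon'$ and $\varepsilon\prec\varepsilon'$ is abelian, such that:
\begin{itemize}
\item $b\subseteq s_{xx}/\varepsilon'$ for some good point $s\in S_j$, and
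\item no point $t\in S_j$ has $t_{xx}\in b$.
\end{itemize}
\end{df}

There are no gaps of level $0$. We will derive $I_j[x=a]$ for every value $a$ in a gap of level $j$ at $x$. The first task is to locate the step responsible for the gap.

\begin{lem}\label{locate}
For a gap $b$ as above there is $l\leq j$ with the following properties. Step $l$ is abelian, and its feature is equivalent to $(x,(\varepsilon:\varepsilon'))$. If $W$ is its strand and $L_w$ is the union of the $\theta^l_w$-classes meeting $R_{xw}(b)$, then the restriction of $I_l$ to $W$ with domains $L_w$ is unsatisfiable.
\end{lem}

\begin{proof}
Add a duplicate $\hat x$ of $x$, with $D_{\hat x}=D_x$ and $R_{\hat xw}=R_{xw}$. The instance remains alive. Write $\theta^i[\lambda]$ for $\theta^i$ extended by the congruence $\lambda$ at $\hat x$. Duplicating entries extends $s$ to a good point of $S_{\theta^j[\varepsilon]}$.

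Consider the statement that some $t\in S_{\theta^i[\varepsilon]}$ has $t_{\hat x\hat x}\in b$. It holds for $i=0$, and fails for $i=j$ because $\theta^j_x\leq\varepsilon$. Let $l$ be the first index where it fails. The class $b$ is good in $D_x/\varepsilon$ by Lemma~\ref{fibre}. So Lemma~\ref{goodpoints} gives a good point $t$ witnessing the statement for $i=l-1$. It agrees with $s$ modulo $\theta^0[\varepsilon']$. Apply Lemma~\ref{indep} to the steps
\[
\theta^{l-1}[\varepsilon]>\theta^l[\varepsilon]\qquad\text{and}\qquad\theta^0[\varepsilon']>\theta^0[\varepsilon].
\]
By the choice of $l$, step $l$ is abelian and its feature $(y,\zeta)$ is equivalent to $(x,(\varepsilon:\varepsilon'))$. The strand of this feature at $\theta^{l-1}[\varepsilon]$ is $W'=W\cup\{\hat x\}$.

Suppose that the restriction in the statement has a solution $h$. Use the pairs witnessing $(h_v,h_w)\in R^l_{vw}$ and $h_w\in L_w$ as entries, and complete the other entries by subdirectness. This gives a point of $S_{\theta^l[\varepsilon]|W'}$ with all copies of $\hat x$ in $b$. It agrees with $t$ on the value pins $(\hat x,\hat x,\alpha)$ with $\alpha\geq\varepsilon$. It also agrees with $t$ on $\Pi_0$, since $b$ determines the $\zeta$-class of the copies of $y$. Lemma~\ref{step}(b) now contradicts the choice of $l$.
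\end{proof}

We treat two situations together.
\begin{itemize}
\item[(G)] A gap $b$ of level $j$ at $x$ is given, and $l$, $W$ and $L_w$ are as in Lemma~\ref{locate}.
\item[(F)] The index $l$ is the first with $S_l=\emptyset$. By Lemma~\ref{goodpoints}, there is a good point $s\in S_{l-1}$. By Lemma~\ref{step}(a),(b), step $l$ is abelian with trivial feature. Its strand is $W=V$, and we put $L_w=D_w$.
\end{itemize}
In both situations, let $J$ be the restriction of $I_l$ to $W$ with domains $L_w$. It is invariant and unsatisfiable.

\begin{lem}[Retraction]\label{retract}
In either situation there are an endomorphism $(e_v)$ of $I_{l-1}$ and sets $Y_w\subseteq e_w(L_w)$, $w\in W$, such that:
\begin{enumerate}
\item the maps $e_w$, $w\in W$, restrict to an endomorphism of $J$;
\item the restriction of $J$ to the domains $Y_w$ is Mal'tsev;
\item for every $w\in W$ and $u\in e_w(L_w)\setminus Y_w$, some endomorphism of $I_{l-1}$ sends $u$ into a gap of level $l-1$ at $w$.
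\end{enumerate}
\end{lem}

\begin{proof}
In situation (F) put $\theta=\theta^{l-1}$. In situation (G) keep the duplicate $\hat x$ and the extended good point $s$ from the preceding proof, and put $\theta=\theta^{l-1}[1]$. Every point of $S_{l-1}$ then extends to a point of $S_\theta$.

Let $(y,\zeta)$ be the feature of step $l$, and let $\alpha$ be associated with $\theta^l_y\prec\theta^{l-1}_y$. Put
\[
K=s_{yy}/\zeta,\qquad K_w=\varphi_w^{-1}(K),\qquad S=\{t\in S_\theta:t_{yy}\in K\},\qquad P_w=\{t_{ww}:t\in S\}
\]
for $w\in W$. Both $L_w$ and $P_w$ are subalgebras of $K_w$, and $P_w$ is a union of $\theta^{l-1}_w$-classes. A point $t\in S_\theta$ lies in $S$ exactly when $t_{ww}\in K_w$.

\emph{Choice of $e$.} Elements $t_2,\dots,t_k\in S$ define a family of translations
\[
f_{vw}(u)=c(u,(t_2)_{vw},\dots,(t_k)_{vw})
\]
of the whole domains $D_v$. For each $w\neq y$, their values under the difference pin $(y,w,\alpha)$ also define a translation $f^w$ of the affine algebra $Z_K$. Let $\mathcal M$ be the finite monoid generated by these families under coordinatewise composition, and write $f_v=f_{vv}$. Every $f\in\mathcal M$ has the following properties. It maps $S$ into $S$. The pair $(f_{vw},f_{wv})$ preserves $R_{vw}$, and $f_{vw}(u)\mathrel{\theta_v}f_v(u)$. Hence $(f_v)_{v\in V}$ is an endomorphism of $I_{l-1}$. Each $f^w$ is a permutation, and
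\begin{equation}\label{twin}
[f_{yw}(u)/\alpha,\ f_y(u)/\alpha]=f^w(0_K)\qquad\text{for all }u\in K.
\end{equation}

By Lemmas \ref{dep}(d) and \ref{fibre}, the point $s$ is a good element of $S$. For each $t\in S$ the orbit $\mathcal Mt$ is an ideal of $S$. Hence
\begin{equation}\label{orbit}
s\in\mathcal Mt\qquad\text{for every }t\in S.
\end{equation}
Choose an element of $\mathcal M$ that minimizes $\sum_{v\in V}|f_v(D_v)|$. By \eqref{orbit}, we can follow it by another element so that the composition fixes $s$. Let $e$ be an idempotent power of this composition. Then $e(s)=s$, and $e$ still minimizes the sum. Put $U_v=e_v(D_v)$. Minimality, applied to $efe$, shows that
\begin{equation}\label{perm}
e_vf_v\text{ permutes }U_v\qquad\text{for all }f\in\mathcal M\text{ and }v\in V.
\end{equation}

\emph{Proof of (a).} Each $e^w$ is an idempotent permutation, so it is the identity. By \eqref{twin}, $e_{yw}(u)\mathrel\alpha e_y(u)$ for $u\in K$. As $\alpha\wedge\theta^{l-1}_y=\theta^l_y$, we obtain
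\[
e_{vw}(u)\mathrel{\theta^l_v}e_v(u)\qquad\text{for all }v\in W,\ u\in K_v\text{ and all }w.
\]
So $(e_v,e_w)$ preserves $R^l_{vw}\cap(K_v\times K_w)$. This proves (a) in situation (F).

In situation (G) we also need $e_w(L_w)\subseteq L_w$. Since $(e_{\hat xw},e_{w\hat x})$ preserves $R_{xw}$, it suffices to show $e_{\hat xw}(b)\subseteq b$. Let $K'$ be the $(\varepsilon:\varepsilon')$-class containing $b$. The equivalence of the features gives $t_{\hat xw}\in K'$ for all $t\in S$. Suppose that $u,u'\in K'$ are $\varepsilon'$-related, and that a translation with constants in $K'$ sends them to $\varepsilon$-related elements. By the definition of the centralizer, we may replace the constants by $u$, one at a time. The algebra $(u/\varepsilon')/\varepsilon$ is affine, so $u\mathrel\varepsilon u'$. It follows that $e_{\hat xw}$ is injective on the set of $\varepsilon$-classes inside $s_{\hat xw}/\varepsilon'$. It maps this set to itself, because $e(s)=s$. Being idempotent, it fixes each of these classes, including $b$.

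\emph{Proof of (b).} Put $Y_w=e_w(L_w)\cap P_w=U_w\cap L_w\cap P_w$. The operations $q_w=e_w\circ c$ preserve these sets and the relations of $J$. They are cyclic, and idempotent on $Y_w$. For $a\in Y_w$, choose $t\in S$ with $t_{ww}=a$. By \eqref{perm}, the map $\lambda_a(u)=q_w(u,a,\dots,a)$ is injective on $U_w$, so it permutes $Y_w$. Let $r=d!$ and define
\[
\mathsf m_w(u,a,u')=q_w\bigl(\lambda_a^{r-1}(u),a,\dots,a,\lambda_a^{r-1}(u')\bigr).
\]
This is the same term in $q_w$ for all $w$, so it preserves the relations. Since $\lambda_a(a)=a$ and $\lambda_a^r$ is the identity, $\mathsf m_w(u,a,a)=\mathsf m_w(a,a,u)=u$.

\emph{Proof of (c).} Here $u\in(U_w\cap K_w)\setminus P_w$. The class of $u$ meets $P_w$ modulo $\ker\varphi_w$, but not modulo $\theta^{l-1}_w$. So there are congruences
\[
\theta^{l-1}_w\leq\delta\prec\delta'\leq\ker\varphi_w
\]
such that $u/\delta'$ meets $P_w$ and $u/\delta$ does not. Let $P$ be the union of the $\delta$-classes meeting $P_w$. It is preserved by $\mathcal M$. For every $f\in\mathcal M$, a positive power of $e_wf_w$ fixes $u$, by \eqref{perm}. Therefore
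\begin{equation}\label{avoid}
f_w(u)\notin P\qquad\text{for all }f\in\mathcal M.
\end{equation}
Take $t\in S$ with $t_{ww}\mathrel{\delta'}u$, and use \eqref{orbit} to choose $f\in\mathcal M$ with $f(t)=s$. Then $u'=f_w(u)$ lies in $s_{ww}/\delta'\subseteq K_w$. By \eqref{avoid}, no point of $S_{l-1}$ has its $(w,w)$ entry in $u'/\delta$. So $u'/\delta$ is a gap of level $l-1$, provided that $\delta\prec\delta'$ is abelian.

Suppose that it is not. Let $\beta$ be associated with $\delta\prec\delta'$, and let $\pi$ be the value pin $(w,w,\beta)$. It is non-abelian, with feature $(w,\beta)$. Let $\Pi_1\subseteq\Pi_2$ consist of the value pins $(w,w,\beta')$ with $\beta'\geq\beta^*$ and with $\beta'\geq\delta'$, respectively. We take $s$ as the fixed good point.

Let $W_\pi$ be the strand of $(w,\beta)$ at $\theta$. By Lemma~\ref{onto}, $f_\pi$ maps $S_{\theta|W_\pi}$ onto $D_w/\beta$. So $T(\Pi_1,\pi)=B_\pi$ in that algebra. By Lemma~\ref{dep}(b), $\pi$ is free over $\Pi_1$ in $S_\theta$. A pin $(w,w,\beta')$ similar to $\pi$ must have $\beta'=\beta$, and $\beta\not\geq\delta'$. So no pin of $\Pi_2$ is similar to $\pi$. By Lemma~\ref{dep}(a),(c), $\pi$ is free over $\Pi_2$.

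Now apply the translation with all constants equal to $s$ repeatedly to $u'$. By Lemma~\ref{central}(a), each application moves its $\beta$-class one term down a sequence of central reductions from $B_\pi$ to $A_\pi$. We reach an element $u''\in s_{ww}/\delta'$ with $u''/\beta\in A_\pi$. As $\pi$ is free over $\Pi_2$, some $t'\in S_\theta$ has $t'_{ww}$ related to $u''$ by both $\delta'$ and $\beta$, and hence by $\delta$. This point lies in $S$. Thus $u''\in P$, contrary to \eqref{avoid}.
\end{proof}

\begin{lem}\label{alivebound}
An unsatisfiable alive instance with $n$ variables and domains of size at most $d$ has a derivation of size polynomial in $n$ and $d$.
\end{lem}

\begin{proof}
Consider situation (G) or (F). Assume that $I_{l-1}[w=a]$ has been derived for all $w$ and all $a$ in gaps of level $l-1$ at $w$. Let $I'$ be $I_l$ with the domains of the variables $w\in W$ restricted to $L_w$. We show how to derive $I'$.

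Let $I''$ have domains $e_w(L_w)$ for $w\in W$ and $D_v$ for $v\notin W$. Its relations are induced by $R^l$ inside $W$ and by $R^{l-1}$ on all other pairs. By Lemma~\ref{retract}(a), $e$ is a map $I'\to I''$. By part (c), for $u\in e_w(L_w)\setminus Y_w$ the instance $I''[w=u]$ maps to an instance already derived. The restriction of $I''$ to the domains $Y_w$ maps, by forgetting the variables outside $W$, to the Mal'tsev instance of part (b). That instance is unsatisfiable because $J$ is, so Lemma~\ref{maltsev} derives it. Pruning gives $I''$, and (D2) gives $I'$. The added lines have total size polynomial in $n$ and $d$, since each map is written as a table.

Now proceed by increasing $j$. For each $x$ and each $a$ lying in a gap of level $j$ at $x$, choose one such gap and derive the corresponding $I'$. In $I_j[x=a]$, assigning to $w\in W$ a value outside $L_w$ empties a relation. So pruning and an inclusion into $I'$ give $I_j[x=a]$. There are at most $(nd)^2$ triples $(j,x,a)$ with $j\geq1$, and each is derived once. Finally, situation (F) gives a derivation of $I'=I_l$, and $I$ is included in $I_l$.
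\end{proof}

\subsection{Taylor Upper Bound}

\begin{thm}\label{allderiv}
Every unsatisfiable invariant instance with $n$ variables and domains of size at most $d$ has a derivation whose size is bounded by a polynomial in $n$ and $d$. The polynomial does not depend on the algebras.
\end{thm}

\begin{proof}
The \emph{weight} of an instance is $\sum_v|D_v|$. We construct the derivation recursively.

First enforce consistency, by repeatedly replacing $R_{vw}$ with $R_{vw}\cap(R_{vx}\circ R_{xw})$ and deleting unsupported values. This preserves invariance and does not increase the weight. The original instance is derived from the result in polynomially many lines. If a domain becomes empty, use (D1). If the result $I$ is alive, use Lemma~\ref{alivebound}.

Otherwise some nontrivial feature $(x,\zeta)$ has an unsatisfiable component. Let $W$ be the set of variables that see it. Let $L\subseteq D_x/\zeta$ consist of the classes whose components are satisfiable. This set is a homomorphic image of the solution set of the restriction of $I$ to $W$. So it is empty or a subalgebra. Recursively derive the component of each $K\notin L$. If $L\neq\emptyset$, also derive recursively the invariant instance obtained from $I$ by restricting each $w\in W$ to $\varphi_w^{-1}(L)$. Pruning and (D2) then give $I[x\in K]$ for all $K\notin L$, and $I[x\in\varphi_x^{-1}(L)]$ if $L\neq\emptyset$. Rule (D3) gives $I$.

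In this last case there are at least two recursive calls. Their instances have positive weights, whose sum is at most the weight of $I$. The recursion tree therefore has at most $nd$ leaves and fewer than $2nd$ nodes. The lines contributed by each node are bounded in size by a fixed polynomial in $n$ and $d$.
\end{proof}

\begin{thm}[Uniform Taylor Upper Bound]\label{main}
There is a polynomial $p$ with the following property. Let $\cA$ be any finite relational structure with a Taylor polymorphism, and let $\cX$ be a finite structure over the same vocabulary with no homomorphism to $\cA$. Let $N$ be their combined size, with relations listed explicitly. Then $\neg\Hom(\cX,\cA)$ has an extended Frege proof of size at most $p(N)$.
\end{thm}

\begin{proof}
Let $\cA'$ be the core of $\cA$, and choose the operation $c$ on it as in Section~\ref{prelim}. The encoding of $(\cX,\cA')$ is unsatisfiable. It is invariant unless it has an empty domain. By Theorem~\ref{allderiv} or by (D1), it has a derivation of size $N^{O(1)}$, with an absolute constant in the exponent. A retraction $\cA\to\cA'$ induces a map from the encoding of $(\cX,\cA)$ to the encoding of $(\cX,\cA')$. Add one line by (D2) and apply Theorem~\ref{sound}.
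\end{proof}

\begin{cor}
Deciding whether $\cX\to\cA$, for explicitly given finite structures $\cX$ and $\cA$ and under the promise that $\cA$ is a Taylor template, is in $\mathrm{NP}\cap\mathrm{coNP}$.
\end{cor}

\begin{proof}
Guess a homomorphism, or an EF proof of size at most $p(N)$. Both certificates are sound even when the promise fails.
\end{proof}

\section{Conclusion}

One polynomial bounds the size of extended Frege refutations for all Taylor templates at once. The only statement formalized in $V^1$ is the soundness of three elementary rules. The algebra serves to show that these rules suffice for short derivations. For Mal'tsev templates with a given Mal'tsev polymorphism, the refutations can also be found in time polynomial in both structures.

Two questions remain. The first is whether the refutations of Theorem~\ref{main} can be found in polynomial time. Our construction uses a core, the satisfiability of components, and solutions of relaxations, none of which it computes. A positive answer would solve the uniform tractability problem of \cite{Z20,Bod}. The second is whether a bound independent of the template holds for Frege proofs, even in the Mal'tsev case.

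\end{document}
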